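# Escape times determine the effective number of observations of a stationary Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract** Zou, Xu and Chang analysed Empirical Risk Minimization (ERM) for V-geometrically ergodic Markov chains through a Hoeffding inequality in which $m$ samples count as order $\sqrt m$ independent ones. We determine the best constant in Hoeffding's inequality, within a factor of 20, for every stationary Markov chain. Here the constant is required to work for all bounded measurable functions and all sample sizes up to $m$. It is comparable to the time $T_m$ that the chain needs to escape from sets of measure at most one half. No irreducibility, reversibility, mixing or spectral gap is assumed. For V-geometrically ergodic chains we bound $T_m$ explicitly by the convergence parameters and one quantile of $V$. The resulting exponent is linear in $m$, has the optimal worst-case order in these parameters, and does not require $V$ to be integrable. Uniform convergence and generalization bounds for ERM with bounded Lipschitz losses follow.

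## 1 Introduction

Generalization bounds for the ERM algorithm start from a deviation inequality for one bounded loss function. For dependent samples, the main question is what should replace the sample size in that inequality. Zou, Xu and Chang [20] considered stationary Markov chains with $\|P^n(z,\cdot)-\pi\|_{TV}\le\gamma\rho^nV(z)$ and $\pi(V)<B$. For a loss with values in $[0,M]$, their Theorem 1 compares the expected and empirical risks:

$$
\operatorname{Prob}\{|\mathcal E(f)-\mathcal E_m(f)|\ge\varepsilon\}\le 2(1+\gamma Be^{-2})\exp\Big\{-\frac{m^{(\beta)}\varepsilon^2}{2M^2}\Big\},\qquad m^{(\beta)}\sim\sqrt{\frac{m\ln(1/\rho)}8}. \tag{1}
$$

Their uniform convergence and generalization bounds are deduced from (1).

Stronger inequalities are available under two kinds of hypotheses. The first kind concerns mixing. Merlevède, Peligrad and Rio [13] treated geometrically mixing sequences, with an exponent of order $m/(\ln m\ln\ln m)$ at fixed $\varepsilon$. Glynn and Ormoneit [7] and Paulin [17] obtained linear exponents for uniformly ergodic chains. Dedecker and Gouëzel [4] proved that an irreducible aperiodic chain has sub-Gaussian concentration for functions with bounded differences if and only if it is geometrically ergodic; see [1] for further equivalences. Havet et al. [9] made the constant explicit, using an exponential moment of a return time as an additional input.

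The second kind is spectral. León and Perron [12] and Fan, Jiang and Sun [6] obtained Hoeffding inequalities from a gap in $L^2(\pi)$. Huang and Li [10] obtained Bernstein inequalities assuming only that $I-P$ is bounded below on the mean-zero functions of $L^2(\pi)$; see also Zhu [19]. For reversible processes, Guillin et al. [8] showed that a Hoeffding-type inequality is equivalent to a Poincaré inequality.

For general chains, neither kind of hypothesis is necessary.

*Example 1* Let $R$ be the kernel on $\{0,1\}^{\mathbb N}$ that replaces each coordinate, independently with probability $1/2$, by a fair bit. Consider the states $(y,k,i)$ with $y\in\{0,1\}^{\mathbb N}$ and $1\le i\le k$. If $i<k$, the chain moves to $(y,k,i+1)$. If $i=k$, it moves to $(y',k',1)$, where $y'\sim R(y,\cdot)$ and, independently, $k'=j$ with probability $2^{-j}$, $j\ge1$. The $n$-step transition laws are all singular to the invariant law, and $I-P$ is not bounded below on mean-zero functions. Nevertheless, Theorem 1 below gives this chain a Hoeffding inequality with an exponent linear in $m$. These claims are verified in Section 4.

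In this paper we find a condition that is both necessary and sufficient, and that gives the right constant for each chain up to a universal factor. It involves only the probability of staying in a set of measure at most $1/2$. We then estimate this probability under the hypothesis of [20]. To our knowledge, both the characterization and the resulting explicit form of (1) are new.

Several ideas that we use have earlier sources. Peres and Sousi [18] and Oliveira [16] characterized the mixing times of finite reversible chains by hitting times of large sets. Moulos [15] proved a Hoeffding inequality for finite chains in terms of the squared maximal hitting time of a state. Impagliazzo and Kabanets [11] derived concentration for expander walks from bounds on the probability of lying in a set at an arbitrary collection of times. Our passage from an oscillation estimate to a Laplace transform is in the spirit of the $L^2$ argument of [10].

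Section 2 fixes the notation. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

Let $P$ be a Markov kernel on a measurable space $\mathcal Z$, with invariant probability $\pi$, and let $Z_1,Z_2,\dots$ be the corresponding chain. We write $\mathbb P_\nu,\mathbb E_\nu$ when $Z_1$ has law $\nu$, and $\mathbb P_z,\mathbb E_z$ when $Z_1=z$. All sets and functions are measurable. We exclude the trivial case in which $\pi$ takes only the values 0 and 1. For bounded $g$ put

$$
\Delta_m(g)=\frac1m\sum_{i=1}^m g(Z_i)-\pi(g).
$$

**Definition 1** Let

$$
Q(n)=\sup_{A:\ \pi(A)\le1/2}\mathbb P_\pi\{Z_1,\dots,Z_n\in A\}.
$$

The *escape time* up to horizon $m$ and the *effective number of observations* are

$$
T_m=\max_{1\le n\le m}\frac{n}{\ln(1/Q(n))},\qquad m^*=\frac m{T_m},
$$

with the convention $n/\infty=0$. We put $T_\infty=\sup_mT_m$.

*Remark 1* Thus $T_m$ is the least $T$ such that $Q(n)\le e^{-n/T}$ for all $n\le m$. Since $Q(1)>0$ and $Q(n)\le1/2$, we always have $0<T_m\le m/\ln2$. A prefactor $C\ge1$ is easily absorbed:

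$$
Q(n)\le Ce^{-n/t}\ \text{ for all } n\le m\quad\Longrightarrow\quad T_m\le t\log_2(2C). \tag{2}
$$

Indeed, $n/t\le\ln C+\ln(1/Q(n))\le(1+\log_2C)\ln(1/Q(n))$.

**Definition 2** The chain is *V-geometrically ergodic* if there are $V:\mathcal Z\to[1,\infty)$, $\gamma>0$ and $0<\rho<1$ such that

$$
\sup_A|P^n(z,A)-\pi(A)|\le\gamma\rho^nV(z),\qquad z\in\mathcal Z,\ n\ge1. \tag{3}
$$

In this case we fix a number $v$ with $\pi\{V>v\}\le1/8$ and $\gamma v\ge1$, and set

$$
\tau=\Big\lceil\frac{\ln(16\gamma v)}{\ln(1/\rho)}\Big\rceil .
$$

Such a $v$ always exists. The definition in [20] also requires $\pi(V)<B$. Under that requirement, Markov's inequality allows the choice $v=\max\{8B,1/\gamma\}$.

For the learning problem, let $\mathcal H$ be a set of bounded functions and let $\ell(f,z)$ be a loss. The expected and empirical risks are

$$
\mathcal E(f)=\int\ell(f,z)\,\pi(dz),\qquad \mathcal E_m(f)=\frac1m\sum_{i=1}^m\ell(f,Z_i).
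$$

As in [20], we suppose that they have minimizers $f_{\mathcal H}$ and $f_{\mathbf z}$ in $\mathcal H$, respectively. Let $\mathcal N(\mathcal H,r)$ be the least number of closed sup-norm balls of radius $r$, centred in $\mathcal H$, that cover $\mathcal H$. Our results on ERM use two assumptions.

(i) *Hypothesis space:* $\mathcal N(\mathcal H,r)<\infty$ for all $r>0$.

(ii) *Loss function:* $0\le\ell\le M$ and $|\ell(f,z)-\ell(f',z)|\le L\|f-f'\|_\infty$ for all $f,f'\in\mathcal H$ and $z\in\mathcal Z$.

Under these assumptions, the suprema over $\mathcal H$ below can be taken over a countable subset, so they are measurable.

## 3 Main results

Let $K_m$ be the best Hoeffding constant of the stationary chain up to horizon $m$. That is, $K_m$ is the infimum of all $K>0$ such that

$$
\mathbb P_\pi\{\Delta_n(g)\ge\varepsilon\}\le e^{-n\varepsilon^2/K}\quad\text{for all } g:\mathcal Z\to[0,1],\ \varepsilon>0,\ n\le m .
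$$

**Theorem 1** *Let $P$ be any Markov kernel with invariant probability $\pi$, and let $m\ge1$.*

*(i) If $g$ takes values in an interval of length $M$, then*

$$
\mathbb E_\pi e^{\lambda m\Delta_m(g)}\le\exp\{\tfrac54\,mT_mM^2\lambda^2\},\qquad\lambda\in\mathbb R. \tag{4}
$$

*Consequently, for all $\varepsilon>0$,*

$$
\mathbb P_\pi\{|\Delta_m(g)|\ge\varepsilon\}\le2\exp\Big\{-\frac{m^*\varepsilon^2}{5M^2}\Big\}, \tag{5}
$$

*and each one-sided bound holds without the factor 2.*

*(ii) Conversely, let $C\ge1$ and $K>0$. If $\mathbb P_\pi\{\Delta_n(\mathbf 1_A)\ge1/2\}\le Ce^{-n/(4K)}$ for all sets $A$ and all $n\le m$, then $T_m\le4K\log_2(2C)$.*

*In particular,*

$$
\tfrac14T_m\le K_m\le5T_m. \tag{6}
$$

*Remark 2* (i) A stationary chain satisfies Hoeffding's inequality, with one constant for all $[0,1]$-valued functions and all sample sizes, if and only if $T_\infty<\infty$. Moreover, the inequality for indicators at the single level $\varepsilon=1/2$ implies it for all such functions at all levels.

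(ii) By (6), no additional hypothesis on the chain can yield a constant, valid in the sense of $K_m$, that improves on $5T_m$ by more than a factor of 20. Special hypotheses can give better numerical constants, as in [6, 12], and an individual function can concentrate better than the worst one.

(iii) The theorem also covers slower chains. If $Q(n)\le\exp(-cn^a)$ for all $n$, with $c>0$ and $0<a\le1$, then $m^*\ge cm^a$.

We next return to the setting of (1).

**Theorem 2** *Assume (3), and let $g$ take values in an interval of length $M$.*

*(i) We have $T_\infty\le\tau/\ln(4/3)$. Hence, for all $m\ge1$ and $\varepsilon>0$,*

$$
\mathbb P_\pi\{|\Delta_m(g)|\ge\varepsilon\}\le2\exp\Big\{-\frac{m\varepsilon^2}{18\tau M^2}\Big\}. \tag{7}
$$

*(ii) For every initial law $\nu$ with $\nu(V)<\infty$, including every point mass,*

$$
\mathbb P_\nu\{|\Delta_m(g)|\ge\varepsilon\}\le6\Big(1+\frac{\nu(V)}v\Big)\exp\Big\{-\frac{m\varepsilon^2}{18\tau M^2}\Big\}. \tag{8}
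$$

*(iii) For all $\rho\in(0,1)$, $\gamma>0$ and $v\ge1$ with $\gamma v\ge1$, there are a finite-state chain satisfying (3) with $V\equiv v$ and a set $A$ such that*

$$
\liminf_{m\to\infty}\frac1m\ln\mathbb P_\pi\{\Delta_m(\mathbf 1_A)\ge\tfrac12\}\ge-\frac8\tau .
$$

*Remark 3* With $g=\ell(f,\cdot)$, inequality (7) replaces $m^{(\beta)}$ in (1) by $m/(9\tau)$ and removes the factor $1+\gamma Be^{-2}$. Under the assumptions of [20], it can be computed from $\gamma$, $B$ and $\rho$ alone. No drift, minorization or return-time constants enter. By (iii), $\tau$ cannot be replaced by a function of $\gamma,v,\rho$ of smaller order, even at the price of a larger prefactor independent of $m$.

The same effective number of observations controls uniform convergence.

**Theorem 3** *Let the chain be stationary, and let assumptions (i) and (ii) of Section 2 hold. For all $\varepsilon>0$,*

$$
\mathbb P_\pi\Big\{\sup_{f\in\mathcal H}|\mathcal E(f)-\mathcal E_m(f)|\ge\varepsilon\Big\}\le2\,\mathcal N\Big(\mathcal H,\frac\varepsilon{4L}\Big)\exp\Big\{-\frac{m^*\varepsilon^2}{20M^2}\Big\}. \tag{9}
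$$

*Moreover, for $\eta\in(0,1)$, with probability at least $1-\eta$ this supremum is at most*

$$
\inf_{0<\delta\le M/2}\Big\{8\delta+\frac{18}{\sqrt{m^*}}\int_\delta^{M/2}\sqrt{\ln\mathcal N(\mathcal H,r/L)}\,dr\Big\}+15M\sqrt{\frac{\ln(4/\eta)}{m^*}}. \tag{10}
$$

**Corollary 1** *Suppose in addition that $\ln\mathcal N(\mathcal H,r)\le C_0r^{-p}$ for all $r>0$, where $C_0,p>0$. Put $\kappa=C_0L^p/m^*$. With probability at least $1-\eta$,*

$$
\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le2\mathcal R+30M\sqrt{\frac{\ln(4/\eta)}{m^*}},
$$

*where*

$$
\mathcal R=\begin{cases}
\dfrac{36}{2-p}\,M^{1-p/2}\sqrt\kappa,&p<2,\\[2mm]
\big(8+18\max\{0,\ln(M/\sqrt\kappa)\}\big)\sqrt\kappa,&p=2,\\[1mm]
\Big(8+\dfrac{36}{p-2}\Big)\kappa^{1/p},&p>2.
\end{cases}
$$

*Remark 4* (i) The proofs of Theorem 3 and Corollary 1 use the chain only through (5). Under (3), both results therefore hold with $m/(4\tau)$ in place of $m^*$. By (8), they then hold from any initial law $\nu$ with $\nu(V)<\infty$, with the failure probabilities multiplied by $3(1+\nu(V)/v)$.

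(ii) The entropy condition is the one used in [20] for Hölder balls. The learning rate obtained there has order $m^{-1/(2p+4)}$. Under the same assumptions, Corollary 1 gives $m^{-1/2}$ for $p<2$ and $m^{-1/p}$ for $p>2$. These powers of $m$ are known in expectation for sufficiently fast β-mixing sequences [3]. Here they come with explicit constants and a sub-Gaussian confidence term at every level $\eta$. They also hold for all stationary chains with $T_\infty<\infty$, whether β-mixing or not.

## 4 Proofs of main results

We begin with three lemmas. For $g:\mathcal Z\to[0,1]$ and $\lambda>0$, define $u_0=1$ and

$$
u_n(z)=\mathbb E_z\exp\Big\{\lambda\sum_{i=1}^ng(Z_i)\Big\}.
$$

Then $1\le u_n\le e^{\lambda n}$. Fix $n\ge1$ and a median $c\in[1,e^{\lambda n}]$ of $u_n$ under $\pi$. The sets $A_+=\{u_n>c\}$ and $A_-=\{u_n<c\}$ both have measure at most $1/2$. Let $\sigma_\pm\in\{0,\dots,n\}$ be the length of the initial run of $Z_1,\dots,Z_n$ in $A_\pm$, so that

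$$
\{\sigma_\pm\ge k\}=\{Z_1,\dots,Z_k\in A_\pm\},\qquad1\le k\le n. \tag{11}
$$

**Lemma 1** *For every $z$,*

$$
c\,\mathbb E_ze^{-\lambda\sigma_-}\le u_n(z)\le c\,\mathbb E_ze^{\lambda\sigma_+}.
$$

*Proof* Put $S_j=\sum_{i=j+1}^{j+n}g(Z_i)$. Then $|S_j-S_0|\le j$. For $j<n$, the event $\{\sigma_+=j\}$ depends only on $Z_1,\dots,Z_{j+1}$ and implies $u_n(Z_{j+1})\le c$. By the Markov property,

$$
\mathbb E_z[e^{\lambda S_0};\sigma_+=j]\le e^{\lambda j}\,\mathbb E_z[u_n(Z_{j+1});\sigma_+=j]\le ce^{\lambda j}\,\mathbb P_z\{\sigma_+=j\}.
$$

The inequality between the outer terms also holds for $j=n$, because $e^{\lambda S_0}\le e^{\lambda n}\le ce^{\lambda n}$. Summing over $j$ gives the upper bound.

In the same way, for $j<n$,

$$
\mathbb E_z[e^{\lambda S_0};\sigma_-=j]\ge e^{-\lambda j}\,\mathbb E_z[u_n(Z_{j+1});\sigma_-=j]\ge ce^{-\lambda j}\,\mathbb P_z\{\sigma_-=j\}.
$$

For $j=n$ we use $e^{\lambda S_0}\ge1\ge ce^{-\lambda n}$. Summing gives the lower bound. □

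**Lemma 2** *Let $T\ge T_n$ and $s=\lambda T$. Then*

$$
c\le(1+s)\,\pi(u_n)\qquad\text{and}\qquad\frac{\pi(gu_n)}{\pi(u_n)}\le\pi(g)+\frac54s .
$$

*Proof* By (11) and Definition 1, $\mathbb P_\pi\{\sigma_\pm>x\}\le e^{-x/T}$ for all real $x\ge0$. Thus $\sigma_+$ and $\sigma_-$ are stochastically dominated by an exponential variable of mean $T$. In particular, $\mathbb E_\pi e^{-\lambda\sigma_-}\ge1/(1+s)$, and Lemma 1 gives the first claim.

The second claim is trivial for $s\ge1$. Let $s<1$, so that also $\mathbb E_\pi e^{\lambda\sigma_+}\le1/(1-s)$. Put $h=u_n/c$. By Lemma 1,

$$
(h(z)-1)_+\le\mathbb E_ze^{\lambda\sigma_+}-1,\qquad(1-h(z))_+\le1-\mathbb E_ze^{-\lambda\sigma_-}.
$$

Integrating, we get

$$
a:=\pi\big((h-1)_+\big)\le\frac s{1-s},\qquad b:=\pi\big((1-h)_+\big)\le\frac s{1+s}.
$$

Write $\mu=\pi(g)$. We have $\pi(h)=1+a-b$. Since $-\mu\le g-\mu\le1-\mu$,

$$
\pi\big((g-\mu)h\big)=\pi\big((g-\mu)(h-1)\big)\le(1-\mu)a+\mu b\le\max\{a,b\}.
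$$

It remains to divide by $\pi(h)$. First, $b/(1+a-b)\le b/(1-b)\le s$. Second, $a/(1+a-b)$ is nondecreasing in both $a$ and $b$, so

$$
\frac a{1+a-b}\le\frac{s(1+s)}{1+s^2}\le\frac54s .
$$

The last inequality holds because $5s^2-4s+1>0$. □

The next lemma uses the first-entrance decomposition of renewal theory (see [14]).

**Lemma 3** *Assume (3). If $\pi(A)\le1/2$, then for all $n\ge1$,*

$$
\mathbb P_\nu\{Z_1,\dots,Z_n\in A\}\le W(3/4)^{n/\tau},
$$

*where $W=1$ if $\nu=\pi$, and $W=4/3+3\nu(V)/v$ otherwise.*

*Proof* Put $Y_j=Z_{1+j\tau}$ for $j\ge0$, and $D=A\cup\{V>v\}$. Then $\pi(D)\le5/8$. Since $\gamma v\ge1$, for $j\ge1$ we have $\gamma v\rho^{j\tau}\le(\gamma v\rho^\tau)^j\le16^{-j}$. Therefore, for $j\ge1$,

$$
P^{j\tau}(z,D)\ge\pi(D)-16^{-j}\quad(z\notin D),\qquad\mathbb P_\nu\{Y_j\in D\}\le\pi(D)+w16^{-j},
$$

where $w=0$ if $\nu=\pi$, and $w=\nu(V)/v$ otherwise.

Let $a_0=1$ and $a_k=\mathbb P_\nu\{Y_0,\dots,Y_{k-1}\in D\}$. The first index at which $Y$ lies outside $D$ equals $j$ with probability $a_j-a_{j+1}$. Splitting $\{Y_k\in D\}$ according to this index gives, for $k\ge1$,

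$$
\pi(D)+w16^{-k}\ge a_{k+1}+\sum_{j=0}^{k-1}(a_j-a_{j+1})\big(\pi(D)-16^{-(k-j)}\big).
$$

The differences $a_j-a_{j+1}$ in this sum add up to $1-a_k$. Hence

$$
a_{k+1}\le\frac58a_k+\sum_{j=0}^{k-1}a_j16^{-(k-j)}+w16^{-k}. \tag{12}
$$

We claim that $a_k\le W(3/4)^k$. This is clear for $k=0$. For $k=1$, use $a_1=\pi(D)$ if $\nu=\pi$, and $W\ge4/3$ otherwise. If the claim holds up to some $k\ge1$, then (12) and $w\le W/3$ give

$$
a_{k+1}\le W\Big(\frac34\Big)^k\Big(\frac58+\sum_{l\ge1}12^{-l}+\frac{12^{-k}}3\Big)\le W\Big(\frac34\Big)^k\Big(\frac58+\frac1{11}+\frac1{36}\Big).
$$

The last bracket equals $589/792<3/4$, which proves the claim. Finally, $Z_1,\dots,Z_n\in A$ implies $Y_j\in D$ for $0\le j<\lceil n/\tau\rceil$. □

**Proof of Theorem 1** We proceed in three steps.

*Step 1: the Laplace transform.* By translating and scaling, and by replacing $g$ with $1-g$ if necessary, it suffices to treat $g:\mathcal Z\to[0,1]$ and $\lambda>0$. The Markov property gives $u_n=e^{\lambda g}Pu_{n-1}$. By invariance, $\pi(e^{-\lambda g}u_n)=\pi(u_{n-1})$. Jensen's inequality for the probability measure $u_n\,d\pi/\pi(u_n)$ yields

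$$
\frac{\pi(u_{n-1})}{\pi(u_n)}\ge\exp\Big\{-\lambda\frac{\pi(gu_n)}{\pi(u_n)}\Big\}.
$$

For $n\le m$, Lemma 2 with $T=T_m$ now gives

$$
\ln\pi(u_n)-\ln\pi(u_{n-1})\le\lambda\pi(g)+\tfrac54T_m\lambda^2 .
$$

Summing over $n=1,\dots,m$ proves (4).

*Step 2: the tail.* Markov's inequality with $\lambda=2\varepsilon/(5T_mM^2)$ gives the bound for the upper tail. Applying it to $-g$ gives the lower tail, and hence (5). Since $T_n\le T_m$ for $n\le m$, we also obtain $K_m\le5T_m$.

*Step 3: the converse.* If $\pi(A)\le1/2$ and $Z_1,\dots,Z_n\in A$, then $\Delta_n(\mathbf 1_A)\ge1/2$. The hypothesis of (ii) thus gives $Q(n)\le Ce^{-n/(4K)}$ for $n\le m$, and (2) proves (ii). The case $C=1$ gives $T_m\le4K_m$. □

**Proof of Theorem 2** Put $T=\tau/\ln(4/3)$, and note that $5T<18\tau$.

(i) Lemma 3 with $\nu=\pi$ gives $T_\infty\le T$. Now apply (5).

(ii) We may assume that $g:\mathcal Z\to[0,1]$, $M=1$ and $\varepsilon\le1$. Take $n=m$ in Lemmas 1 and 2, with $\lambda=2\varepsilon/(5T)$. Then $s=\lambda T\le2/5$. Put $w=\nu(V)/v$ and $W=4/3+3w$. By (11) and Lemma 3, $\mathbb P_\nu\{\sigma_+>x\}\le We^{-x/T}$ for $x\ge0$. Hence

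$$
\mathbb E_\nu e^{\lambda\sigma_+}=1+\int_0^\infty\lambda e^{\lambda x}\,\mathbb P_\nu\{\sigma_+>x\}\,dx\le1+\frac{Ws}{1-s}\le1+\frac23W .
$$

Lemmas 1 and 2 give

$$
\nu(u_m)\le\frac75\Big(1+\frac23W\Big)\pi(u_m)\le3(1+w)\,\pi(u_m).
$$

By (4) and Markov's inequality, $\mathbb P_\nu\{\Delta_m(g)\ge\varepsilon\}\le3(1+w)e^{-m\varepsilon^2/(5T)}$. The same argument for $1-g$ completes the proof of (8).

(iii) We construct two chains. The first is the chain on $\{0,1\}$ that keeps its state with probability $\rho$ and otherwise draws a fair bit. Its $n$-step law is at distance $\rho^n/2$ from $\pi$, so (3) holds. It stays in $A=\{1\}$ for $m$ steps with probability $\frac12(\frac{1+\rho}2)^{m-1}$. This probability has exponential decay rate $1/t_1$, where

$$
t_1=\frac1{\ln(2/(1+\rho))}\ge\max\Big\{1,\frac1{\ln(1/\rho)}\Big\}.
$$

For the second chain, let $k=1+\lfloor\ln(\gamma v)/\ln(1/\rho)\rfloor$. Take independent Bernoulli variables $\omega_i$ with mean $1/(2k)$, and set $Z_i=(\omega_i,\dots,\omega_{i+k-1})$. Then $P^n(z,\cdot)=\pi$ for $n\ge k$, while $\gamma v\rho^n\ge1$ for $n<k$. So (3) holds. Let $A$ be the set of nonzero words, for which $\pi(A)\le1/2$.

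Cut the positive integers into consecutive groups of length $\lceil k/2\rceil$. Every window of length $k$ contains a whole group. The groups contain a 1 independently, each with probability at least $1-e^{-1/4}>e^{-2}$. At most $2m/k+2$ whole groups lie in $[1,m+k-1]$. Therefore

$$
\mathbb P_\pi\{Z_1,\dots,Z_m\in A\}\ge e^{-4-m/t_2},\qquad t_2=k/4 .
$$

Finally, $\tau\le1+t_1\ln16+k\le4t_1+4t_2$. The chain with the larger $t_i$ has $t_i\ge\tau/8$, and it proves (iii). □

**Proof of Theorem 3** For (9) we use the covering argument of [2]. The map $f\mapsto\mathcal E(f)-\mathcal E_m(f)$ is $2L$-Lipschitz. If the supremum is at least $\varepsilon$, then some centre of a minimal $\varepsilon/(4L)$-cover has deviation at least $\varepsilon/2$. Now use (5) and a union bound.

For (10) we use chaining [5]. Let $\mathcal G=\{\ell(f,\cdot):f\in\mathcal H\}$, $r_j=M2^{-j}$, $N_j=\mathcal N(\mathcal H,r_j/L)$ and $t=\ln(4/\eta)$. Let $\mathcal G_0$ consist of one element $g_0$ of $\mathcal G$; it is an $r_0$-net. For $j\ge1$, let $\mathcal G_j\subset\mathcal G$ be an $r_j$-net with at most $N_j$ elements. Assign to each $g\in\mathcal G_j$ a parent $g'\in\mathcal G_{j-1}$ with $\|g-g'\|_\infty\le2r_j$.

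By (5), outside an event of probability at most $\sum_{j\ge0}\eta2^{-j-1}=\eta$, we have $|\Delta_m(g_0)|\le M\sqrt{5t/m^*}$ and

$$
|\Delta_m(g-g')|\le4r_j\sqrt{\frac{5(\ln N_j+t+j\ln2)}{m^*}}\qquad\text{for all } j\ge1,\ g\in\mathcal G_j .
$$

Given $\delta\in(0,M/2]$, let $J\ge0$ be the largest integer with $r_{J+1}\ge\delta$. Then $r_J<4\delta$. Approximate an element of $\mathcal G$ in $\mathcal G_J$ and follow its ancestors to $g_0$. This gives

$$
\sup_{g\in\mathcal G}|\Delta_m(g)|\le8\delta+\sqrt{\frac5{m^*}}\Big(M\sqrt t+4\sum_{j=1}^Jr_j\sqrt{t+j\ln2}+4\sum_{j=1}^Jr_j\sqrt{\ln N_j}\Big).
$$

By concavity, the first sum is at most $M\sqrt{t+2\ln2}\le M\sqrt{2t}$. By monotonicity of covering numbers, the second is at most $2\int_\delta^{M/2}\sqrt{\ln\mathcal N(\mathcal H,r/L)}\,dr$. Since $\sqrt5(1+4\sqrt2)<15$ and $8\sqrt5<18$, the bound (10) follows. □

**Proof of Corollary 1** Since $\mathcal E_m(f_{\mathbf z})\le\mathcal E_m(f_{\mathcal H})$, the excess risk is at most twice the supremum in Theorem 3. The expression in braces in (10) is at most

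$$
8\delta+18\sqrt\kappa\int_\delta^{M/2}r^{-p/2}\,dr .
$$

For $p<2$, let $\delta\to0$. For $p\ge2$, take $\delta=\kappa^{1/p}$. If this value exceeds $M/2$, then $\mathcal R>M$ and the claim is trivial. □

**Verification of Example 1** Let $\mu$ be the fair-coin measure on $\{0,1\}^{\mathbb N}$. The invariant law is $\pi(dy,k,i)=2^{-k-1}\mu(dy)$.

Under $R^j(y,\cdot)$, the limiting frequency of coordinates that agree with $y$ is $(1+2^{-j})/2$. Under $\mu$ it is $1/2$. After $n$ steps, the law of the first component is a mixture of the $R^j(y,\cdot)$ with $j\le n$. So every $n$-step law is singular to $\pi$.

Let $h_k$ be the indicator that the second component equals $k$. Then $\operatorname{Var}_\pi(h_k)\ge\frac34k2^{-k-1}$. The function $h_k-Ph_k$ equals $\mathbf 1_{\{j=k\}}-2^{-k}$ at the states $(y,j,j)$ and vanishes elsewhere. Thus $\|h_k-Ph_k\|_2^2\le2^{-k-1}$. Letting $k\to\infty$ shows that $I-P$ is not bounded below on mean-zero functions.

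It remains to prove that $T_\infty<\infty$. Call $\{(y,k,i):1\le i\le k\}$ a column of height $k$. The columns visited after the initial one form a stationary chain with marginal $\mu'(dy,k)=2^{-k}\mu(dy)$. Its operator $R'$ has norm at most $1/2$ on mean-zero functions, because $R$ multiplies a Walsh function of degree $d$ by $2^{-d}$.

Let $\pi(A)\le1/2$, and let $F$ be the set of columns contained in $A$. Since $\mu'(k^2)=6$, the Cauchy–Schwarz inequality gives

$$
\tfrac12\le\pi(A^c)\le\tfrac12\mu'(k\mathbf 1_{F^c})\le\tfrac12\sqrt{6\mu'(F^c)} .
$$

So $\mu'(F)\le5/6$. For $h$ supported on $F$, it follows that

$$
\|R'h\|_2^2\le\tfrac14\|h\|_2^2+\tfrac34\mu'(h)^2\le\tfrac78\|h\|_2^2 .
$$

Hence $j$ successive columns all lie in $F$ with probability at most $(7/8)^{(j-1)/2}$.

The time spent in the initial column and the next $j$ heights are independent geometric variables with parameter $1/2$. For $j=\lfloor n/4\rfloor$, their sum exceeds $n$ with probability $\mathbb P\{\mathrm{Bin}(n,1/2)\le j\}\le e^{-n/8}$. Therefore

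$$
Q(n)\le e^{-n/8}+(7/8)^{(\lfloor n/4\rfloor-1)/2},
$$

and (2) gives $T_\infty<\infty$. □

## 5 Conclusions

For every stationary Markov chain, the escape time from sets of measure at most one half determines the best Hoeffding constant over bounded functions within a factor of 20. For V-geometrically ergodic chains, the escape time is bounded by a constant multiple of $\lceil\ln(16\gamma v)/\ln(1/\rho)\rceil$, and this order is attained. The uniform convergence and generalization bounds of [20] therefore hold with an effective number of observations proportional to $m$, without any integrability condition on $V$.

Two questions remain open here. We have not determined the best numerical constants in (6). Also, Lemma 1 uses the fact that the same function is evaluated at every time, and it would be of interest to find a similar characterization for losses that vary with time.
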